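\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{When Is a Certifiably Optimal Clustering the True Clustering?}
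\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FORCE algorithm of Eisenach and Liu stops when it finds a block-diagonal dual certificate for the Peng-Wei (P-W) semi-definite programming (SDP) relaxation of $K$-means. This proves that a partition is optimal for the sample. Inference after clustering needs the partition to be the true one, and existing guarantees for that rest on a separation condition on unknown parameters. We ask how often the certificate exists at a wrong partition when no separation is assumed. Consider $d$ variables from a $G$-Latent model with comparable noise variances and $n\gtrsim\log^2d$ samples. We show that with high probability, uniformly over the latent covariance, every certified partition with the right number of clusters and polylogarithmically large clusters is exactly the truth. For spherical Gaussian mixtures with $d$ points in boundedly many clusters of comparable size, we determine the worst-case probability of certifying a partition that splits a true cluster. Over all dimensions and all positions of the means it is $d^{-2-2\sqrt2+o(1)}$. Tightness of the relaxation gives no such protection: in a two-cluster model, the SDP has a unique, integral and wrong solution with probability above $5\%$.
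\end{abstract}

\section{Introduction}
\label{sec:intro}
Clustering is often the first step of a longer analysis. In a cluster-based graphical model, for example, $d$ variables are first sorted into groups, and the dependence between the groups is then tested \cite{EBND}. The tests are justified when the estimated partition equals the {\it ground truth} $G^*$.

The usual estimate minimizes the $K$-means objective
\[
\sum_{i=1}^K\sum_{a\in G_i}\|x_a-\mu_i\|^2,\qquad \mu_i=\frac1{|G_i|}\sum_{a\in G_i}x_a,
\]
or a version corrected for unequal noise levels. This problem is NP-hard, but a dual solution of the P-W SDP \cite{PW} can prove that a given partition solves it. With post-selection inference as their motivation, Eisenach and Liu \cite{EL} built the FORCE algorithm around one explicit dual solution, whose slack matrix is block-diagonal. They proved that it exists at $G^*$ with high probability (w.h.p.) if the clusters are sufficiently separated.

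A user who holds a certificate needs a statement in the other direction. The user does not know the separation. If it is small, the optimal partition is typically not $G^*$, and a proof of optimality would only lend authority to a wrong answer. We therefore ask: {\it how likely is FORCE to certify a wrong partition?}

We show that this is unlikely at every separation. The reason is that the certificate is wasteful. It requires one inequality for each pair of variables in different clusters, and noise makes some of these inequalities much tighter than the average one. A certified partition therefore has a large margin on average, larger than noise can give to a wrong partition. This margin scales with the noise automatically, and no threshold has to be chosen.

Our contributions are the following.
\begin{enumerate}
\item {\bf Soundness without Separation:} In $G$-Latent models, w.h.p.\ no partition other than $G^*$ is certified among those with at least $|G^*|$ clusters and clusters that are not too small (Theorem~\ref{thm:main}). The latent covariance is arbitrary, there may be as many as $d/\mathrm{polylog}(d)$ clusters, and the size condition can be read off the output.
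\item {\bf Unknown $K$:} A certified partition with too few clusters may merge true clusters. If each of its clusters contains a limited number of true ones, then w.h.p.\ it splits none (Theorem~\ref{thm:unknown}).
\item {\bf The Sharp Error Exponent for Data Clustering:} For spherical Gaussian mixtures with boundedly many clusters of comparable size, the worst-case probability of a false certificate over all dimensions is $d^{-2-2\sqrt2+o(1)}$ (Theorem~\ref{thm:sharp}).
\item {\bf Tightness Is Not Enough:} In a model covered by Theorem~\ref{thm:main}, the unique solution of the P-W SDP is a wrong partition with probability above $0.05$ (Theorem~\ref{thm:tight}).
\end{enumerate}

\begin{remark}
We bound the probability that a false certificate {\it exists}, so the results do not depend on how candidate partitions are produced. They do not contradict the lower bounds for exact recovery, because on hard instances there is no certificate at all. The probabilities are unconditional; we do not condition on the event that a certificate is found.
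\end{remark}

\paragraph{Notation.}
A partition of $[d]$ is written $G=\{G_1,\dots,G_{|G|}\}$, and $K^*=|G^*|$. Members $T$ of $G^*$ are {\it true clusters}, and $m$ is their smallest size. We say that $G$ {\it splits} $T$ if $T$ meets two of its clusters. Indices in different clusters of $G$ form a {\it cross pair}. The matrix $B=B(G)$ is the orthogonal projection with $B_{ab}=1/|G_i|$ for $a,b\in G_i$ and zeros elsewhere. For a matrix $S$ we write $S(u,v)=u^\top Sv$, and $\|S\|_2$, $\|S\|_F$, $\|S\|_*$, $\|S\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. The closed Euclidean ball is $\BB(x,R)$, and $\Phi$ is the standard normal distribution function.

\section{Preliminaries}

\subsection{Background}
\label{sec:background}
\paragraph{The G-Latent Model.}
Each variable is the latent variable $Z_T$ of its true cluster plus independent Gaussian noise, where $Z\sim\cN(0,C^*)$. Let $x_a\in\RR^n$ list the $n$ observations of variable $a$. Conditionally on the latent variables,
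\begin{equation}
\label{eq:model}
x_a=\theta_T+\xi_a\quad(a\in T\in G^*),\qquad \xi_a\sim\cN(0,\gamma_aI_n)\text{ independent}.
\end{equation}
Our upper bounds hold for arbitrary fixed vectors $\theta_T$, and hence for every $C^*$. Stacking rows gives $X=\Theta+\Xi\in\RR^{d\times n}$. Put $\Gamma=\diag(\gamma_a)$ and $\gamma=\max_a\gamma_a>0$. We assume that $\min_a\gamma_a\ge\rho\gamma$ for a fixed $\rho\in(0,1]$. The positive constants $c,c',C,C'$ depend only on $\rho$.

Variable clustering uses the cost matrix $D=\hat\Gamma-XX^\top/n$, where $\hat\Gamma$ is a diagonal estimate of $\Gamma$. Given an integer $k$, we call $\hat\Gamma$ {\it $k$-accurate} if
\[
\|\hat\Gamma-\Gamma\|_2\le\frac{\rho\gamma k}{1000\sqrt n}.
\]
The PECOK estimator has the following property, with no separation assumption (\cite[Proposition 4]{BGRV}; see also \cite[Section 2.1]{EL}). There are absolute constants $p_0,p_1,p_2$ such that, if $m\ge3$ and $\log d\le p_0n$, then
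\begin{equation}
\label{eq:pecok}
\PP\Big(\|\hat\Gamma-\Gamma\|_2\le p_1\gamma\sqrt{\log d/n}\Big)\ge1-p_2/d.
\end{equation}

\paragraph{The Peng-Wei SDP and the FORCE Certificate.}
The relaxation is
\begin{equation}
\label{eq:sdp}
\text{minimize }\ip DU\quad\text{subject to}\quad U\succeq0,\quad U\ge0,\quad U\one=\one,\quad\tr U=K.
\end{equation}

\begin{definition}
A partition $G$ is {\it certified}, with multiplier $\tau\in\RR$, if for some $y\in\RR^d$ the matrix $M=D+\tau I+y\one^\top+\one y^\top$ satisfies
\begin{enumerate}
\item[(C1)] $M_{G_i,G_i}\one=0$ for all $i$;
\item[(C2)] $M_{G_i,G_i}\succeq0$ for all $i$;
\item[(C3)] $M_{ab}\ge0$ for all cross pairs $a,b$.
\end{enumerate}
\end{definition}
This is the Large Diagonal Blocks Property of \cite{EL}, where $\tau$ is called $y_T$. Under (C1), every $U$ feasible for \eqref{eq:sdp} with $K=|G|$ satisfies
\begin{equation}
\label{eq:gap}
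\ip D{U-B}=\ip MU.
\end{equation}
Conditions (C2) and (C3) make the right side nonnegative, so a certified partition is optimal. When $K$ is known, FORCE searches over $\tau$. When $K$ is unknown, it fixes $\tau$ at $\hat\kappa=5\|\hat\Gamma\|_2(d/n+\sqrt{d/n})$.

\subsection{Related Work}
\paragraph{Exact Recovery.}
Let $\Delta=\min_{T\ne T'}\EE(Z_T-Z_{T'})^2$. Bunea et al.\ \cite{BGRV} show that exact recovery requires $\Delta$ to be at least of order
\begin{equation}
\label{eq:minimax}
\gamma\Big(\sqrt{\frac{\log d}{nm}}+\frac{\log d}n\Big),
\end{equation}
and that \eqref{eq:sdp} attains this rate for $O(\log d)$ balanced clusters. For Gaussian mixtures, Chen and Yang \cite{CY} found the sharp cutoff, which was recently refined in \cite{Partial}. For block models, \cite{GFL} determines when the planted matrix is an SDP optimum. All of these results concern optimality of the true partition. When the truth is not optimal, they leave open whether the optimum is fractional or a wrong partition.

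\paragraph{Optimality Certificates.}
Dual certificates for $K$-means are constructed in \cite{Awasthi,IMPV,LLLSW}, and Bandeira \cite{Bandeira} formalized algorithms that output one w.h.p. In that literature, what a certificate guarantees is optimality. Theorem~\ref{thm:tight} uses the rank-one construction of \cite{IMPV}. Closest to our question in spirit are the optimality intervals of Meil\u a and Zhang \cite{MZ}. They verify, without a model, that all partitions of low cost are near a given one. This is a stability guarantee, and it does not assert that the labels equal those of a generating partition.

\paragraph{Inference after Clustering.}
The inference in \cite{EBND} treats the estimated clusters as true under a lower bound on the smallest eigenvalue of $C^*$. Arguments based on selection consistency are known not to be uniform in the parameters \cite{LP}. Selective tests \cite{GBW,CW,CG} avoid separation conditions by testing hypotheses about the estimated clusters, whether or not these are correct. Our guarantee concerns the true clusters and allows the procedure to abstain, as in Forney's distinction between erasures and undetected errors \cite{Forney}. We know of no earlier bound on the probability of an undetected error that holds for a $K$-means dual certificate at every separation.

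\section{Soundness of the Dual Certificate}
\label{sec:main}
We state the main theorem and its consequence for inference, and then develop the lemmas needed to prove it.

\begin{theorem}
\label{thm:main}
There are constants $c,C$ with the following property. In the model \eqref{eq:model}, let $k$ be an integer with $C\log d\le k\le\sqrt n/8$. With probability at least $1-e^{-ck}$, simultaneously for all $k$-accurate $\hat\Gamma$, every certified partition $G$ with $|G|\ge K^*$ and
\begin{equation}
\label{eq:size}
\min_i|G_i|\ge2k,\qquad\max_i|G_i|\ge4k^2
\end{equation}
is equal to $G^*$.
\end{theorem}

Nothing is assumed about the means or about the sizes of the true clusters.

\begin{corollary}
\label{cor:inference}
Consider a $G$-Latent model with $m\ge3$ and the PECOK estimator $\hat\Gamma$. Let $k=\lceil C'\log d\rceil$ for a large constant $C'$, and suppose $n\ge64k^2$. Run FORCE with $K$ clusters, report its output $\hat G$ if it is certified and satisfies \eqref{eq:size}, and abstain otherwise. Put $\eta=(p_2+1)/d$. For every $C^*$:
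\begin{enumerate}
\item[(a)] If $K>K^*$, a partition is reported with probability at most $\eta$.
\item[(b)] If $K=K^*$, a partition other than $G^*$ is reported with probability at most $\eta$.
\item[(c)] If $K=K^*$ and $S(X,G^*)$ is a level $1-\alpha$ confidence set for a parameter $\psi$, then
\[
\PP\big(\hat G\text{ is reported and }\psi\notin S(X,\hat G)\big)\le\alpha+\eta.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For large $C'$ we have $e^{-ck}\le1/d$ and $\log d\le p_0n$, and the event in \eqref{eq:pecok} makes $\hat\Gamma$ $k$-accurate. Theorem~\ref{thm:main} gives (a) and (b), and (c) follows from (b).
\end{proof}

\subsection{General Properties}
By scaling we take $\gamma=1$. Write
\[
A=-nD=A_0+E,\qquad A_0=XX^\top-n\Gamma,\qquad E=n(\Gamma-\hat\Gamma),\qquad\lambda=n\tau.
\]
From now on $M$ and $y$ are multiplied by $n$, so that $M=\lambda I+y\one^\top+\one y^\top-A$. For a $k$-accurate estimate, $\|E\|_2\le\rho k\sqrt n/1000$.

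Fix a partition $G$. Let $m_a$ be the size of the cluster of $G$ containing $a$, let $u_a=Be_a$ be the uniform distribution on that cluster, and let $\beta_{ab}=1/m_a+1/m_b$.

\begin{lemma}
\label{lem:entries}
Under (C1), every cross pair satisfies
\begin{align}
M_{ab}&=A(e_a,u_a)+A(e_b,u_b)-A_{ab}-\tfrac12A(u_a,u_a)-\tfrac12A(u_b,u_b)-\tfrac\lambda2\beta_{ab},\label{eq:entry}\\
M(u_a,u_b)&=\tfrac12A(u_a,u_a)+\tfrac12A(u_b,u_b)-A(u_a,u_b)-\tfrac\lambda2\beta_{ab}.\label{eq:block}
\end{align}
\end{lemma}
\begin{proof}
Condition (C1) reads $\lambda/m_a+y_a+y^\top u_a=A(e_a,u_a)$. Averaging over the cluster gives $\lambda/m_a+2y^\top u_a=A(u_a,u_a)$. Thus, for each $\lambda$, the unique solution is
\[
y_a=A(e_a,u_a)-\tfrac12A(u_a,u_a)-\lambda/(2m_a).
\]
This gives \eqref{eq:entry}. Averaging \eqref{eq:entry} over the two clusters gives \eqref{eq:block}.
\end{proof}

Call a true cluster $T$ {\it large} if $|T|\ge k$. The {\it core} of a large $T$ is a largest set of the form $T\cap G_i$, with ties broken by a fixed rule. Its other members are {\it strays}. Let $q=q(G)$ be the total number of strays.

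We test the certificate on the pairs that $G$ wrongly separates. Set $\Omega_{ab}=1/|T|$ if $a,b$ is a cross pair inside a large true cluster $T$, and $\Omega_{ab}=0$ otherwise. Define
\[
w=\Omega\one\in[0,1]^d,\qquad W=\diag(w),\qquad L=W-\Omega,\qquad s=\sum_aw_a,\qquad r=\sum_a\frac{w_a}{m_a},
\]
and the test matrix
\begin{align}
H&=4L-4(I-B)W(I-B)+BLB\label{eq:H1}\\
&=4WB+4BW-3BWB-4\Omega-B\Omega B.\label{eq:H2}
\end{align}
Part (a) of the next lemma expresses $\ip AH$ through quantities that a certificate forces to be large. Part (b) shows that the signal can only decrease it, wherever the means lie.

\begin{lemma}
\label{lem:test}
The matrix $H$ has the following properties.
\begin{enumerate}
\item[(a)] Under (C1), $\ip AH=\sum_{a,b}\Omega_{ab}\big(4M_{ab}+M(u_a,u_b)+\tfrac52\lambda\beta_{ab}\big)$.
\item[(b)] $\ip\Theta{H\Theta}\le-\frac1{10}\|H\Theta\|_F^2$.
\item[(c)] $\|H\|_2\le14$, $\ \|H\|_F^2\le146(s+kr)/k$, and $\ \sum_a|H_{aa}|\le11r$.
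\end{enumerate}
Moreover, $s\ge q$ and $\sum_{a,b}\Omega_{ab}\beta_{ab}=2r$.
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:entries}, the term in parentheses equals
\[
4A(e_a,u_a)+4A(e_b,u_b)-\tfrac32A(u_a,u_a)-\tfrac32A(u_b,u_b)-4A_{ab}-A(u_a,u_b).
\]
Summing against $\Omega_{ab}$ gives the inner product of $A$ with \eqref{eq:H2}.

(b) The matrix $L$ is a graph Laplacian, so $0\preceq L\preceq2W\preceq2I$. Its edges join equal rows of $\Theta$, so $L\Theta=0$. Put $Y=(I-B)\Theta$ and $V=\ip Y{WY}$. Then $LB\Theta=-LY$, and \eqref{eq:H1} gives
\[
\ip\Theta{H\Theta}=-4V+\ip Y{LY}\le-2V,\qquad H\Theta=-4(I-B)WY-BLY.
\]
The two terms of $H\Theta$ are orthogonal. Hence $\|H\Theta\|_F^2\le16\|WY\|_F^2+\|LY\|_F^2\le20V$.

(c) The first bound follows from \eqref{eq:H1}. Next, $\|WB\|_F^2=\sum_aw_a^2/m_a\le r$ and $\|\Omega\|_F^2\le s/k$. So \eqref{eq:H2} gives $\|H\|_F\le11\sqrt r+5\sqrt{s/k}$, and Cauchy-Schwarz gives the second bound. The matrices $\Omega$ and $B\Omega B$ have zero diagonal, while $WB$ and $BWB$ have nonnegative diagonal and trace $r$. This gives the third bound.

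For $a$ in a large $T$ we have $w_a\ge1-\max_i|T\cap G_i|/|T|$, and summing gives $s\ge q$. The last identity follows from the symmetry of $\Omega$.
\end{proof}

\subsection{Properties under the G-Latent Model}
The next lemma says that noise makes every moderately large off-diagonal block of $XX^\top$ rough, even after row and column effects are removed. Given $4h$ distinct indices $a_i,a_i',b_i,b_i'$ with $i\in[h]$, define $\Psi\in\RR^{h\times h}$ by
\[
\Psi_{ij}=\ip{x_{a_i}-x_{a_i'}}{x_{b_j}-x_{b_j'}}.
\]
Whatever $y$, $\lambda$ and $\hat\Gamma$ are,
\begin{equation}
\label{eq:psi}
\Psi_{ij}=-M(e_{a_i}-e_{a_i'},\,e_{b_j}-e_{b_j'}).
\end{equation}

\begin{lemma}
\label{lem:rough}
Let $C\log d\le h\le n/64$. With probability at least $1-e^{-ch^2}$, every choice of $4h$ distinct indices satisfies
\[
\|\Psi\|_1\ge\tfrac16\rho\sqrt n\,h^2\qquad\text{and}\qquad\|\Psi\|_*\ge\tfrac1{36}\rho\sqrt n\,h^{3/2}.
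\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. Now let $C\log d\le k\le\sqrt n/8$. Let $\cE$ be the event that the conclusion of Lemma~\ref{lem:rough} holds for $h=k$ and for $h=k^2$, and that
\begin{equation}
\label{eq:diag}
A_0(e_a-e_b,e_a-e_b)=\|x_a-x_b\|^2-n(\gamma_a+\gamma_b)\ge-4\sqrt{nk}\qquad\text{for all }a\ne b.
\end{equation}
By Lemma~\ref{lem:gauss}(a,c), \eqref{eq:diag} fails with probability at most $d^2e^{-k}$. So $\PP(\cE)\ge1-e^{-k/2}$ when $C$ is large.

\begin{lemma}
\label{lem:margin}
Suppose that $\cE$ holds and that $G$ is certified for a $k$-accurate $\hat\Gamma$.
\begin{enumerate}
\item[(a)] Every cross pair with $m_a,m_b\ge2k$ has $M(u_a,u_b)\ge\rho\sqrt n/24$.
\item[(b)] If $\max_i|G_i|\ge4k^2$, then $\lambda\ge\rho k\sqrt n/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $h=k$. Draw the indices $a_i,a_i'$ uniformly without replacement from the cluster of $a$, and independently the $b_j,b_j'$ from the cluster of $b$. By \eqref{eq:psi} and (C3), $\|\Psi\|_1$ is at most a sum of $4k^2$ entries of $M$, each with expectation $M(u_a,u_b)$. Hence $4k^2M(u_a,u_b)\ge\rho\sqrt n\,k^2/6$.

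(b) Take $h=k^2$ and choose all $4h$ indices in the largest cluster. By (C2), the Gram matrix of the $2h$ vectors $e_{a_i}-e_{a_i'}$, $e_{b_j}-e_{b_j'}$ under the form $M$ is positive semidefinite. Its off-diagonal block is $-\Psi$. Testing it on pairs of singular vectors of $\Psi$ shows that its trace is at least $2\|\Psi\|_*$. By \eqref{eq:diag}, each diagonal entry is at most $2\lambda+4\sqrt{nk}+2\|E\|_2$. Therefore
\[
\lambda\ge\frac{\rho k\sqrt n}{72}-2\sqrt{nk}-\frac{\rho k\sqrt n}{1000},
\]
which is at least $\rho k\sqrt n/100$ when $C$ is large.
\end{proof}

\begin{remark}
By \eqref{eq:block}, under \eqref{eq:size} the estimated separation $n^{-1}A(u_a-u_b,u_a-u_b)$ of two certified clusters is at least $\rho\gamma/(12\sqrt n)$. This dominates \eqref{eq:minimax} precisely when $m\gtrsim\log d$ and $n\gtrsim\log^2d$, which explains the scales in Theorem~\ref{thm:main}.
\end{remark}

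For each partition $G$, define the event
\[
\cA_G=\Big\{\ip{A_0}H\ge\frac{\rho\sqrt n}{180}(s+kr)\Big\}.
\]
It involves neither $\hat\Gamma$ nor the dual variables.

\begin{proposition}
\label{prop:one}
(a) On $\cE$, if $G$ is certified for a $k$-accurate $\hat\Gamma$ with $\lambda\ge\rho k\sqrt n/100$, then $\cA_G$ holds. (b) For every $G$, $\PP(\cA_G)\le3e^{-c'kq(G)}$.
\end{proposition}
\begin{proof}
(a) Lemma~\ref{lem:test} gives $|\ip EH|\le\frac{11}2\|E\|_2\sum_{a,b}\Omega_{ab}\beta_{ab}$. Also $\frac52\lambda-\frac{11}2\|E\|_2\ge\rho k\sqrt n/60$. By Lemma~\ref{lem:test}(a) and (C3),
\[
\ip{A_0}H\ge\sum_{a,b}\Omega_{ab}\Big(M(u_a,u_b)+\frac{\rho\sqrt n}{60}\,k\beta_{ab}\Big).
\]
For every cross pair, the term in parentheses is at least $\rho\sqrt n(1+k\beta_{ab})/180$. If $m_a,m_b\ge2k$, this follows from Lemma~\ref{lem:margin}(a). Otherwise it follows from $k\beta_{ab}>1/2$ and $M(u_a,u_b)\ge0$. Summing gives $\cA_G$.

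(b) Let $t=\rho\sqrt n(s+kr)/360$ and decompose
\[
\ip{A_0}H=\underbrace{\ip\Theta{H\Theta}+2\ip\Xi{H\Theta}}_{\text{(i)}}+\underbrace{\ip{\Xi\Xi^\top-n\Gamma}H}_{\text{(ii)}}.
\]
On $\cA_G$ one of the two terms is at least $t$.

Term (i) is Gaussian with variance $v\le4\|H\Theta\|_F^2$. By Lemma~\ref{lem:test}(b), its mean is at most $-v/40$. So $\EE e^{\text{(i)}/20}\le1$, and $\PP(\text{(i)}\ge t)\le e^{-t/20}$.

Term (ii) is a centered quadratic form in standard Gaussian variables, with matrix $\Gamma^{1/2}H\Gamma^{1/2}\otimes I_n$. This matrix has spectral norm at most $14$ and squared Frobenius norm at most $146n(s+kr)/k$. Lemma~\ref{lem:gauss}(d) gives
\[
\PP(\text{(ii)}\ge t)\le2\exp\big(-c\min\{k,\sqrt n\}(s+kr)\big).
\]
The claim follows from $\sqrt n\ge k$ and $s\ge q$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
As in analyses of exact $K$-means (see, e.g., \cite{EGV}), we take a union bound over partitions, grouped by the number of misplaced variables.

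Let $G$ satisfy $|G|\ge K^*$ and \eqref{eq:size}. Let $K_1$ be the number of large true clusters, and let $d_0\le k(K^*-K_1)$ be the number of variables outside them. Let $K_2\le K_1$ be the number of clusters of $G$ that contain a core. Each of the other $|G|-K_2$ clusters contains at least $2k$ of the $q+d_0$ variables that lie in no core. Hence
\[
q+d_0\ge2k(K^*-K_1)+2k(K_1-K_2)\ge2d_0+(K_1-K_2),
\]
that is, $d_0+(K_1-K_2)\le q$. If $q=0$, then all true clusters are large, unsplit and in distinct clusters of $G$, so $G=G^*$.

For $q\ge1$, there are at most $d^{5q}$ such partitions with $q$ strays. Indeed, there are at most $d^q$ choices of the strays, and these determine the cores. The grouping of the cores is generated by $K_1-K_2\le q$ pairs, which gives at most $d^{2q}$ choices. Finally, each of the $q+d_0\le2q$ remaining variables names a representative of its cluster, namely a core variable if the cluster has one and its smallest index otherwise. This gives at most $d^{2q}$ choices.

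By Lemma~\ref{lem:margin}(b) and Proposition~\ref{prop:one}, the conclusion of the theorem fails with probability at most
\[
e^{-k/2}+3\sum_{q\ge1}d^{5q}e^{-c'kq}\le e^{-ck},
\]
provided that $C$ is large. \qed

\begin{remark}
Some lower bound on $\rho$ is necessary. Take two true clusters of size $m$ whose means are at distance $1$, with $\hat\Gamma=\Gamma$ and $1\ll n\ll m$. Let one variable have unit noise variance and all others none. With probability $\Phi(-1/2)$ the noisy variable is closer to the wrong mean. Move it to that cluster and take $\lambda=2n$. Then (C2) holds w.h.p. By \eqref{eq:entry}, up to $O_P(n/m)$, each cross entry of $2M$ equals either $1$ or the difference between the squared distances of the noisy variable to the two means. So a wrong partition is certified with probability at least $\Phi(-1/2)-o(1)$.
\end{remark}

\section{Extension to Unknown K}
If $K^*$ is unknown, two true clusters with nearly equal means cannot be distinguished from one. The natural guarantee is then that every certified cluster is a union of true clusters.

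\begin{theorem}
\label{thm:unknown}
There are constants $c,C$ with the following property. In the model \eqref{eq:model}, let $\ell\ge1$ and $k$ be integers with $C\ell\log d\le k\le\min\{m,\sqrt n/8\}$. With probability at least $1-e^{-ck}$, the following holds for all $k$-accurate $\hat\Gamma$. If $G$ is certified with multiplier $\tau$, no cluster of $G$ contains more than $\ell$ whole true clusters, and
\[
\max_i|G_i|\ge4k^2\qquad\text{or}\qquad\tau\ge\frac{\rho\gamma k}{100\sqrt n},
\]
then $G$ splits no true cluster.
\end{theorem}
\begin{proof}
All true clusters are large. Let $\cF(G)$ be the family of clusters of $G$ that meet a split true cluster. A true cluster is split exactly when it meets two members of $\cF(G)$. So $\cF(G)$ determines $\Omega$ and $q$, as well as $u_a$ whenever $w_a>0$. By \eqref{eq:H2} it determines $H$, and hence the event $\cA_G$.

We count the possible families with $q\ge1$ strays. There are at most $d^q$ choices of the strays. They determine the split true clusters, of which there are at most $q$, and their cores. These strays and cores can be grouped in at most $d^{2q}$ ways, into at most $2q$ groups. Each group is completed by at most $\ell$ whole true clusters, in at most $(K^*+1)^\ell\le d^\ell$ ways. So there are at most $d^{5\ell q}$ families.

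By Lemma~\ref{lem:margin}(b) and Proposition~\ref{prop:one}, the failure probability is at most $e^{-k/2}+3\sum_{q\ge1}d^{5\ell q}e^{-c'kq}\le e^{-ck}$.
\end{proof}

The choice $\ell=K^*$ removes the restriction on merging. The adaptive version of FORCE meets the condition on $\tau$ whenever $k\le\sqrt d$, because a $k$-accurate estimate has $\|\hat\Gamma\|_2\ge\gamma/2$ and so $\hat\kappa\ge\gamma\sqrt{d/n}$.

\section{Extension to Data Clustering}
\label{sec:data}
We now view the $x_a$ as $d$ points of a Gaussian mixture in $\RR^n$, with $\gamma_a=1$ and $D_{ab}=\|x_a-x_b\|^2$. Up to a positive factor and terms absorbed by $y$ and $\tau$, this $D$ agrees with both $I-XX^\top/n$ and $-XX^\top$. The first form shows that the previous theorems apply with $\hat\Gamma=\Gamma$.

The second form gives a geometric description. Let $\bar X_i$ be the matrix with rows $x_a-\mu_i$, $a\in G_i$. By \eqref{eq:entry} with $A=XX^\top$, a partition with fewer than $d$ clusters is certified if and only if some $\lambda\ge\max_i\|\bar X_i\|_2^2$ satisfies
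\begin{equation}
\label{eq:geom}
\|p-p'\|^2\ge\|p-\mu_i\|^2+\|p'-\mu_j\|^2+\lambda\Big(\frac1{|G_i|}+\frac1{|G_j|}\Big)
\end{equation}
for all $i\ne j$ and all points $p$ of $G_i$ and $p'$ of $G_j$. The difference between the two sides is affine in $p$ and in $p'$ separately. So \eqref{eq:geom} extends to the convex hulls of the clusters.

This description lets us drop the lower bound on $n$ and find the exact error exponent. Fix $\ell\ge3$. Consider the probability that some certified partition with at most $\ell$ clusters splits a true cluster. Let $\pi_\ell(d)$ be its supremum over all $n\ge1$, all $G^*$ with $m\ge d/\ell$, and all means. Note that a partition with $K^*$ clusters splits a true cluster unless it equals $G^*$.

\begin{theorem}
\label{thm:sharp}
For every fixed $\ell\ge3$, $\ \pi_\ell(d)=d^{-2-2\sqrt2+o(1)}$ as $d\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The exponent arises as follows. The convex hull of each true cluster contains a ball of radius $R\approx\sqrt{2\log d}$ around its mean. Then \eqref{eq:geom} forces a gap of $\sqrt2R$ between certified clusters. A misplaced point must cross both the ball and the gap, and the chance that one of $d$ points does so is about $d\,e^{-(1+\sqrt2)^2R^2/2}$.

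\section{The Certificate vs.\ Tightness of the P-W SDP}
\label{sec:tight}
One might hope to replace the FORCE certificate in these theorems by the weaker requirement that \eqref{eq:sdp} has an integral solution. This is not possible.

\begin{theorem}
\label{thm:tight}
Consider the $G$-Latent model with two true clusters of size $m=d/2$ and $\Gamma=I$. Let $d\to\infty$ with $n/\log^2d\to\infty$ and $n/\sqrt d\to0$, and let $\hat\Gamma$ be $\Gamma$ or the PECOK estimator. There is a choice of $C^*$ such that, for large $d$, the following has probability greater than $0.05$. The SDP \eqref{eq:sdp} with $K=2$ has the unique solution $B(G)$, where $G\ne G^*$ and both clusters of $G$ have size $(1+o(1))m$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. These partitions satisfy \eqref{eq:size} with $k\asymp\log d$. So in the same model, by Theorem~\ref{thm:main} and \eqref{eq:pecok}, a wrong partition of this kind has a FORCE certificate with probability only $O(1/d)$. In particular, existence of the certificate and tightness of the SDP are different events, although \cite{EL} suggests reading simulations of the first as evidence about the second.

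\section{Conclusion}
The FORCE certificate was designed as a stopping rule. We have shown that it also validates the model selection step. Under Gaussian noise of comparable variances, it is unlikely to exist at a wrong partition, however close the clusters are. An integral solution of the P-W SDP proves the same optimality statement but lacks this property.

Our proofs use Gaussian noise, and we have not optimized their constants. They do not cover a growing number of clusters when $n\ll\log^2d$, or certified clusters that merge very many true ones. It would be interesting to know whether, for fixed $\rho$ and known $\Gamma$, the probability of a false certificate is bounded by a vanishing function of the smallest certified cluster size alone.

\appendix
\section{Proofs Omitted in Sections~\ref{sec:main}, \ref{sec:data} and~\ref{sec:tight}}
\label{app:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:rough}}
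{\bf Step 1: Removing the means.}
Fix the indices. Then $\Psi=S_1S_2^\top$, where $S_1,S_2\in\RR^{h\times n}$ are independent and have independent Gaussian entries of variance at least $2\rho$. Let $N_1,N_2$ be independent standard Gaussian matrices of the same shape. For any norm, the condition $\|S_1S_2^\top\|\le t$ defines a symmetric convex set in each factor when the other is fixed. Two applications of Lemma~\ref{lem:gauss}(a) give
\[
\PP(\|\Psi\|\le t)\le\PP(2\rho\|N_1N_2^\top\|\le t).
\]

\noindent{\bf Step 2: Reduction to one Gaussian matrix.}
Let $\sigma_1,\dots,\sigma_h$ be the singular values of $N_1$, and let $f=(\sum_i(\sigma_i-\sqrt n)^2)^{1/2}$. By Mirsky's inequality for singular values, $f$ is $1$-Lipschitz in the Frobenius norm. Also
\[
\EE f^2\le n^{-1}\EE\|N_1N_1^\top-nI\|_F^2=h(h+1)\le nh/32.
\]
If more than $h/2$ singular values are below $\sqrt n/2$, then $f\ge\sqrt{nh/8}$. By Lemma~\ref{lem:gauss}(b), this has probability at most $e^{-nh/64}\le e^{-h^2}$.

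Otherwise $N_1N_1^\top\succeq\frac n4\Pi$ for an orthogonal projection $\Pi$ of rank at least $h/2$. Given $N_1$, the columns of $N_1N_2^\top$ are independent $\cN(0,N_1N_1^\top)$. So Lemma~\ref{lem:gauss}(a) yields
\[
\PP(\|\Psi\|\le t)\le e^{-h^2}+\sup_\Pi\PP(\rho\sqrt n\|\Pi N\|\le t),
\]
where $N$ is an $h\times h$ standard Gaussian matrix.

\medskip\noindent{\bf Step 3: The two norms.}
Since $\sqrt{\Pi_{ii}}\ge\Pi_{ii}$,
\[
\EE\|\Pi N\|_1=\sqrt{2/\pi}\,h\sum_i\sqrt{\Pi_{ii}}\ge h^2/3.
\]
Hence $\EE\|\Pi N\|_F\ge h/3$. From $\|\cdot\|_F^2\le\|\cdot\|_*\|\cdot\|_2$, Cauchy-Schwarz and $\EE\|N\|_2\le2\sqrt h$, we get $\EE\|\Pi N\|_*\ge h^{3/2}/18$.

As functions of $N$, these two norms have Lipschitz constants $h$ and $\sqrt h$. By Lemma~\ref{lem:gauss}(b), each is at most half the stated bound on its mean with probability at most $e^{-h^2/2592}$. A union bound over at most $d^{4h}$ choices of indices completes the proof. \qed

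\subsubsection*{Proof of Theorem~\ref{thm:sharp}}
Fix $\epsilon\in(0,1/4)$. Implied constants depend only on $\ell$ and $\epsilon$. Steps 1--4 prove the upper bound and Step 5 the lower bound.

\medskip\noindent{\bf Step 1: A typical event.}
If $n\ge\log^3d$, apply Theorem~\ref{thm:unknown} with $k=\lfloor(\log d)^{3/2}/8\rfloor$. Here $K^*\le\ell$, and a partition with at most $\ell$ clusters has one of size at least $d/\ell\ge4k^2$. The resulting bound $e^{-ck}$ is smaller than any power of $1/d$.

So assume $n<\log^3d$, and let $\nu_T=\cN(\theta_T,I_n)$. Except with probability smaller than any power of $1/d$, the following statements hold. First, by Lemma~\ref{lem:gauss}(b),
\begin{equation}
\label{eq:norms}
\max_a\|\xi_a\|\le\log^2d,\qquad\max_T\Big\|\frac1{|T|}\sum_{a\in T}\xi_a\Big\|\le d^{-2/5}.
\end{equation}
Second, for every $T$ and every Boolean combination $S$ of at most $\ell^2$ half-spaces,
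\begin{equation}
\label{eq:vc}
\tfrac12|T|\nu_T(S)-d^\epsilon\le\#\{a\in T:x_a\in S\}\le2|T|\nu_T(S)+d^\epsilon.
\end{equation}
This follows from Lemma~\ref{lem:vc}, since such sets cut out at most $e^{O(n\log d)}=e^{O(\log^4d)}$ subsets of any $2d$ points.

Assume \eqref{eq:norms} and \eqref{eq:vc}, and let $G$ be a certified partition with at most $\ell$ clusters that splits a true cluster. Define cores and strays for all true clusters, as in Section~\ref{sec:main}.

\medskip\noindent{\bf Step 2: There are $O(d^\epsilon)$ strays.}
A slab of width $1/(2\ell)$ has $\nu_T$-mass below $0.2/\ell$. By \eqref{eq:vc} it contains at most $d/(2\ell)$ points. So at least $d/(2\ell)$ points of the largest cluster differ from its centroid by at least $1/(4\ell)$ in the first coordinate. This gives
\begin{equation}
\label{eq:lambda}
\lambda\ge d/(32\ell^3).
\end{equation}
The last term of \eqref{eq:geom} is therefore at least $4\lambda/d\ge\omega^2$, where $\omega=(8\ell^3)^{-1/2}$. Thus the convex hulls of the clusters are at distance at least $\omega$ from each other.

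Separating each pair of hulls by a slab, we obtain polyhedra $P_i$ that contain the points of $G_i$, have fewer than $\ell$ facets each, and are at mutual distance at least $\omega$. The complement $S_0$ of their union contains no points, so $\nu_T(S_0)\le2d^\epsilon/|T|$ by \eqref{eq:vc}.

Suppose $\nu_T(P_i)\le1/2$. The open $\omega$-neighborhood of $P_i$ lies in $P_i\cup S_0$, so Lemma~\ref{lem:gauss}(e) gives $(2\Phi(\omega)-1)\nu_T(P_i)\le\nu_T(S_0)$. By \eqref{eq:vc}, $|T\cap G_i|=O(d^\epsilon)$. For each $T$ this applies to all but at most one $i$, which proves the claim.

\medskip\noindent{\bf Step 3: Centroids and hulls.}
Let $a\in G_i$ be a stray of $T$, and let $b\in G_j$ belong to the core of $T$. By \eqref{eq:norms}, $\|x_a-x_b\|\le2\log^2d$. Then \eqref{eq:geom} gives
\begin{equation}
\label{eq:near}
\|x_a-\mu_i\|\le2\log^2d,\qquad\|x_a-\mu_j\|\le4\log^2d,\qquad\lambda/|G_i|\le4\log^4d.
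\end{equation}
By \eqref{eq:lambda}, a cluster containing a stray is thus too large to consist only of strays. So every cluster contains a core.

Let $\tilde G_i$ be the union of the true clusters whose cores lie in $G_i$, and let $\phi_i$ be the average of the rows of $\Theta$ over $\tilde G_i$. The sets $G_i$ and $\tilde G_i$ differ in $O(d^\epsilon)$ strays, all within $4\log^2d$ of $\mu_i$ by \eqref{eq:near}. Together with \eqref{eq:norms}, this gives
\begin{equation}
\label{eq:centroid}
\|\mu_i-\phi_i\|\le2d^{-2/5}.
\end{equation}

Put $R=\sqrt{2(1-2\epsilon)\log d}$. A closed half-space that meets $\BB(\theta_T,R)$ has $\nu_T$-mass at least $\Phi(-R)=d^{-1+2\epsilon-o(1)}$. By \eqref{eq:vc} it contains at least $d^{2\epsilon-o(1)}$ points of $T$, and hence a point of the core. Therefore the convex hull of the core contains $\BB(\theta_T,R)$. Taking convex combinations, the hull of $G_i$ contains $\BB(\phi_i,R)$.

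\medskip\noindent{\bf Step 4: A stray is far from its mean.}
Let $F$ be the affine span of the true means. It is deterministic and has dimension less than $\ell$. Take a stray $a\in T\cap G_i$, with the core of $T$ in $G_j$, and let $\tilde x_a$ be the projection of $x_a$ onto $F$. Define
\[
P=\conv\big(\{\tilde x_a\}\cup(F\cap\BB(\phi_i,R))\big),\qquad P'=F\cap\conv\big(\BB(\theta_T,R)\cup\BB(\phi_j,R)\big).
\]
We claim that
\begin{equation}
\label{eq:planar}
\|p-p'\|^2>\|p-\phi_i\|^2+\|p'-\phi_j\|^2\qquad\text{for all }p\in P,\ p'\in P'.
\end{equation}
First let $p=x_a$ or $p\in\BB(\phi_i,R)$, and let $p'\in P'$. By Step 3, \eqref{eq:geom} applies, and the two distances on its right side are $O(\log^2d)$. By \eqref{eq:centroid}, replacing $\mu_i,\mu_j$ by $\phi_i,\phi_j$ changes that side by $o(1)$, while its last term is at least $\omega^2$. So the strict inequality holds for these points. Replacing $x_a$ by $\tilde x_a$ subtracts $\|x_a-\tilde x_a\|^2$ from both sides. Since the difference of the two sides is affine in $p$, \eqref{eq:planar} follows.

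In particular $P$ and $P'$ are disjoint. Let $p,p'$ be a closest pair. Neither point is interior to its set relative to $F$, so $\|p-\phi_i\|\ge R$ and $\|p'-\phi_j\|\ge R$. By \eqref{eq:planar}, the sets are at distance at least $\sqrt2R$. As $P'$ contains $F\cap\BB(\theta_T,R)$, we conclude that
\[
\|\tilde x_a-\theta_T\|\ge(1+\sqrt2)R.
\]
For each fixed $a$, $\|\tilde x_a-\theta_T\|^2$ is chi-squared with fewer than $\ell$ degrees of freedom. So the probability that this holds for some $a$ is at most $d^{\,1-(1+\sqrt2)^2(1-2\epsilon)+o(1)}$. Letting $\epsilon\to0$ gives the upper bound.

\medskip\noindent{\bf Step 5: The lower bound.}
Now let $n=1$ and $R=\sqrt{2\log d}$. Take true clusters $T_1,T_2$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, with means $0$ and $\delta=(2+\sqrt2+\epsilon)R$. For $a\in T_1$, consider the event that $x_a\in[\delta-R,\delta]$ and
\[
\max_{b\ne a}|\xi_b|\le R,\qquad\sum_{b\ne a}\xi_b^2\le2d,\qquad\Big|\sum_{b\in T_i\setminus\{a\}}\xi_b\Big|\le d^{3/4}\quad(i=1,2).
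\]
The displayed conditions are independent of $x_a$ and have probability $1-o(1)$. The events are disjoint for different $a$, so their union has probability $d^{\,1-(1+\sqrt2+\epsilon)^2+o(1)}$.

On the event for $a$, let $G=\{T_1\setminus\{a\},\,T_2\cup\{a\}\}$ and $\lambda=3d$. Then $\lambda\ge\max_i\|\bar X_i\|_2^2$. Every point is within $R+o(1)$ of its centroid, and cross pairs are at distance at least $(\sqrt2+\epsilon)R$. The last term of \eqref{eq:geom} is bounded. So \eqref{eq:geom} holds for large $d$, and $G$ is certified. Letting $\epsilon\to0$ completes the proof. \qed

\subsubsection*{Proof of Theorem~\ref{thm:tight}}
{\bf Step 1: A wrong partition with a constant margin.}
Define $\delta_0$ by $d\,\Phi(-\delta_0/2)=0.4$, so that $\delta_0^2\sim8\log d$, and take $C^*=\frac{\delta_0^2}{2n}I_2$. Let $\theta_1,\theta_2$ be the two means in \eqref{eq:model} and $\delta=\|\theta_1-\theta_2\|$. Then
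\[
\delta^2=\delta_0^2\chi_n^2/n=\delta_0^2+O_P(\log d/\sqrt n)=\delta_0^2+o_P(1).
\]
For $a$ in true cluster $i$, with $j$ the other index, put $z_a=\frac12(\|x_a-\theta_i\|^2-\|x_a-\theta_j\|^2)$. Given the means, the $z_a$ are independent $\cN(-\delta^2/2,\delta^2)$. For fixed $t\in\RR$, the expected number above $t$ is $d\,\Phi(-\delta/2-t/\delta)$, which tends to $0.4e^{-t/2}$ in probability.

For $t>0$, consider the event that no $z_a$ lies in $[-t,t]$ and at least one exceeds $t$. By the Poisson limit theorem, its probability tends to
\[
\exp\big(-0.4(e^{t/2}-e^{-t/2})\big)\big(1-\exp(-0.4e^{-t/2})\big).
\]
At $t=2$ this exceeds $0.053$. Fix $t>2$ for which it exceeds $0.05$, and work on this event.

Let $G=\{G_1,G_2\}$ assign each variable to the nearer of $\theta_1,\theta_2$. It differs from $G^*$ in at least one variable and in $O_P(1)$ variables. Since $\max_a\|\xi_a\|=O_P(\sqrt n)$, we have $\|\mu_i-\theta_i\|=O_P(\sqrt{n/m})$. By Lemma~\ref{lem:gauss}(b), the matrix with rows $x_a-\theta_i$, $a\in G_i$, has spectral norm at most $(1+o_P(1))\sqrt m$. By \eqref{eq:pecok}, $\|E\|_2=o_P(m)$.

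\medskip\noindent{\bf Step 2: A dual solution.}
Take $\lambda=(1+t/2)m$, and let $M$ be determined by (C1). For $a\in G_i$ and $b\in G_j$ with $j\ne i$, put $\alpha_a=M(e_a,u_b)$. Averaging \eqref{eq:entry} over $b$ gives, uniformly in $a$,
\[
\alpha_a=\tfrac12\big(\|x_a-\mu_j\|^2-\|x_a-\mu_i\|^2\big)-\tfrac\lambda2\beta_{ab}+o_P(1)=|z_a|-(1+t/2)+o_P(1).
\]
The second equality uses $n/\sqrt m\to0$. As $|z_a|>t>1+t/2$, all $\alpha_a$ are positive outside an event of probability $o(1)$.

Let $g=(\theta_1-\theta_2)/\delta$. Then $|z_a|=\pm\delta\ip{x_a-(\theta_1+\theta_2)/2}g$, with the plus sign on $G_1$ and the minus sign on $G_2$. The averages of $\alpha$ over $G_1$ and over $G_2$ both equal the mean $\bar\alpha$ of the off-diagonal block of $M$, and $\bar\alpha=\delta^2/2+O_P(1)$.

Following \cite{IMPV}, set $N_{ab}=\alpha_a\alpha_b/\bar\alpha$ on cross pairs and $N_{ab}=0$ elsewhere. Then $Q=M-N$ annihilates the indicator vectors of $G_1$ and $G_2$. Let $v=v_1+v_2$ be a unit vector orthogonal to both, with $v_i$ supported on $G_i$, and put $f_i=X^\top v_i$. Uniformly in $v$,
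\[
\|f_i\|\le(1+o_P(1))\sqrt m\,\|v_i\|,\qquad\alpha^\top v_i=\pm\delta\ip{f_i}g+o_P(\sqrt m),
\]
with the same signs as before. Therefore
\begin{align*}
Q(v,v)&=\lambda-\|f_1+f_2\|^2+4\ip{f_1}g\ip{f_2}g+o_P(m)\\
&=\lambda-\|f_1+(I-2gg^\top)f_2\|^2+o_P(m)\ \ge\ \lambda-2m-o_P(m),
\end{align*}
because $I-2gg^\top$ is a reflection. Since $\lambda-2m=(t/2-1)m$, we have $Q\succeq0$ outside an event of probability $o(1)$.

\medskip\noindent{\bf Step 3: Uniqueness.}
By \eqref{eq:gap}, every feasible $U$ satisfies $n\ip D{U-B}=\ip QU+\ip NU\ge0$. Equality forces $U_{ab}=0$ on all cross pairs. Then $U\one=\one$ gives $UB=B$. So $U-B=(I-B)U(I-B)$ is positive semidefinite with trace zero, and $U=B$. \qed

\section{Some Technical Lemmas}
We collect the standard results used above.

\begin{lemma}
\label{lem:gauss}
Let $g$ be a standard Gaussian vector and $t\ge0$.
\begin{enumerate}
\item[(a)] {\rm\cite{Anderson}} If $Y\sim\cN(\mu,\Sigma)$ and $Y_0\sim\cN(0,\Sigma_0)$ with $\Sigma\succeq\Sigma_0$, then $\PP(Y\in S)\le\PP(Y_0\in S)$ for every closed convex set $S=-S$.
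\item[(b)] {\rm\cite{BLM,Vershynin}} If $f$ is $1$-Lipschitz, then $f(g)-\EE f(g)$ is at least $t$ with probability at most $e^{-t^2/2}$, and likewise for $-f$. An $h\times n$ standard Gaussian matrix has expected spectral norm at most $\sqrt h+\sqrt n$.
\item[(c)] {\rm\cite{LM}} $\PP(\chi_n^2\le n-2\sqrt{nt})\le e^{-t}$.
\item[(d)] {\rm\cite{RV}} For every square matrix $S$ and an absolute constant $c$,
\[
\PP(|g^\top Sg-\tr S|\ge t)\le2\exp\big(-c\min\{t^2/\|S\|_F^2,\ t/\|S\|_2\}\big).
\]
\item[(e)] {\rm\cite{BLM}} If a set has standard Gaussian measure $p$ and $t>0$, its open $t$-neighborhood has measure at least $\Phi(\Phi^{-1}(p)+t)$. For $p\le1/2$ this is at least $2\Phi(t)p$, by log-concavity of $\Phi$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:vc}
Let $\nu_N$ be the empirical measure of $N$ independent draws from $\nu$. Suppose that a class of sets cuts out at most $J$ subsets of any $2N$ points. With probability at least $1-8Je^{-t/4}$, every set $S$ in the class satisfies
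\[
\tfrac12\nu(S)-t/N\le\nu_N(S)\le2\nu(S)+t/N.
\]
\end{lemma}
\begin{proof}
By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, each of the bounds
\[
\nu(S)-\nu_N(S)\le\sqrt{\nu(S)t/N},\qquad\nu_N(S)-\nu(S)\le\sqrt{\nu_N(S)t/N}
\]
holds for all $S$ with probability at least $1-4Je^{-t/4}$. Now apply $\sqrt{xy}\le(x+y)/2$.
\end{proof}

\end{document}
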